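# Sum-max Submodular Bandits via Three Telescoping Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-max rewards model online problems such as coverage and facility location. Pasteris, Rumi, Vitale and Cesa-Bianchi showed that these rewards, and more generally all pseudo-concave and pseudo-submodular ones, can be learned from bandit feedback with approximate regret of order $\sqrt{MKT\ln K}$. Here $T$ is the horizon, $K$ the number of arms and $M\le K$ the budget. We give a one-page proof of their theorem, including costs and comparators of any size. It needs no continuous extension of the reward and no derivatives. Instead, we replace the learner's draws by the comparator's one at a time, and observe that the resulting expected rewards form a concave sequence. We also show that the stated constant in the bound holds once the printed learning rate is doubled, and can fail with the rate as printed.

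## 1 INTRODUCTION

A learner must often commit to a few options together and is then told only how well the whole selection did. Think of a delivery firm that opens at most $M$ of its $K$ pickup points each day. Every customer uses the open point that suits them best, and the firm sees only the day's total benefit and the rent of the points it opened.

Pasteris et al. (2024) studied the adversarial version of this problem. Their algorithm, MSE3, draws $M$ arms independently from a distribution $\boldsymbol p_t$, plays the set of arms drawn, and updates $\boldsymbol p_t$ by exponential weights. Their main theorem compares it with any fixed nonempty set $\mathcal S$. Up to a regret term, MSE3 does as well as earning a fraction $1-(1-1/|\mathcal S|)^M$ of the reward of $\mathcal S$ while paying $M/|\mathcal S|$ times its cost.

Their proof has nine lemmas. It expands the reward in a basis of subset indicators and uses the expansion to build a polynomial on $\mathbb R^K$. It then computes the gradient and Hessian of this polynomial, and bounds its value at the comparator by an induction that conditions on how often an arm is drawn.

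Our contribution is a proof that needs none of these steps. Ignore costs for now and fix a trial. Let $\boldsymbol u$ be uniform on $\mathcal S$, and let $f_k$ be the expected reward when $k$ of the $M$ draws come from $\boldsymbol u$ and the rest from $\boldsymbol p_t$. The learner earns $f_0$, and exponential weights controls the sum over trials of $M(f_1-f_0)$. All that remains is the chain

$$
f_0+M(f_1-f_0)\;\ge\; f_M\;\ge\; r(\emptyset)+\Big(1-\big(1-\tfrac1{|\mathcal S|}\big)^M\Big)\big(r(\mathcal S)-r(\emptyset)\big).
$$

The first inequality is a telescoping sum over the draws, and the second is a telescoping sum over the elements of $\mathcal S$. The bound for exponential weights is a third, over the trials. We prove all three from scratch.

## 2 SUM-MAX FUNCTIONS

We recall the function classes of Pasteris et al. (2024). Throughout, $\Delta_K$ is the set of probability vectors on $[K]$, and $[\![E]\!]$ is the indicator of $E$.

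A function $r:2^{[K]}\to\mathbb R$ is *sum-max* if, for some real matrix $\boldsymbol V$, it equals $\sum_k\max_{i\in\mathcal Q}V_{k,i}$ on each nonempty $\mathcal Q$ and satisfies $r(\emptyset)\le\sum_k\min_iV_{k,i}$. In the example above, $V_{k,i}$ is the benefit of point $i$ to customer $k$. The main theorem assumes only the next two properties.

**Definition 2.1.** For $\mathcal B\subseteq[K]$, let $\boldsymbol U^{r,\mathcal B}$ be the symmetric $K\times K$ matrix with entries $r(\mathcal B\cup\{i,j\})$. The function $r$ is *pseudo-concave* if $\boldsymbol x^\top\boldsymbol U^{r,\mathcal B}\boldsymbol x\le0$ for every $\mathcal B$ and every $\boldsymbol x\in\mathbb R^K$ whose entries sum to zero.

**Definition 2.2.** The function $r$ is *pseudo-submodular* if each nonempty $\mathcal S\subseteq[K]$ has an element $i$ with

$$
r(\mathcal Q\cup\{i\})-r(\mathcal Q)\ge r(\mathcal S)-r(\mathcal S\setminus\{i\})\qquad\text{for all }\mathcal Q\subseteq\mathcal S\setminus\{i\}.
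$$

Submodularity asks this of every $i\in\mathcal S$, and we never assume it. Pasteris et al. show that sum-max functions have both properties. That fact supplies applications and plays no part in our proofs.

## 3 ADDITIONAL RELATED WORK

The algorithm, the theorem and the choice of the comparator $\boldsymbol u$ are due to Pasteris et al. (2024). Our references to their statements and constants follow the arXiv version.

The closest later analysis is that of Nikolaou and Terzi (2026). Using a random number of draws, they obtain $(1-1/e)$-regret $O(M\sqrt{KT\ln(K/M)})$ for all normalized monotone submodular rewards without costs. This does not imply the theorem studied here, but it shortens part of its proof. They write the expected reward directly as a polynomial indexed by sequences of draws, a relative of the Multinoulli extension of Zhang et al. (2026), and so avoid the subset expansion. The quantity $M(f_1-f_0)$ appears in their work as a directional derivative, and their exponential-weights bound has the same form as ours.

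We go further in three ways. First, pseudo-concavity gives the inequality we need directly, without a Hessian or concavity on the simplex. Second, one pointwise inequality replaces the induction for pseudo-submodular functions in Lemma 6.10 of Pasteris et al. These two hypotheses are not treated in the analysis of Nikolaou and Terzi. Third, we never identify the estimator with a gradient, so we can drop the polynomial, the gradient identities and the surrogate objective for costs.

Zhou and Huang (2026) also study sum-max rewards, and take the concavity and gradient lemmas from Pasteris et al. We know of no earlier proof of the full theorem other than the original one.

Our tools are classical:

- Exchanging independent variables one at a time is the replacement, or hybrid, method of Lindeberg (1922).
- The two-draw inequality behind Lemma 5.2 is the nonnegativity of the energy distance of a conditionally negative definite kernel (see Székely and Rizzo, 2013).
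- Lemma 5.3 adapts the usual argument for sampling inequalities of submodular and fractionally subadditive functions (see Feige, 2009; Feige et al., 2011). What we add is that Definition 2.2 supplies the one ordering this argument needs.
- Lemma 5.4 is the standard analysis of Hedge and Exp3 (Freund and Schapire, 1997; Auer et al., 2002).

## 4 MAIN RESULT

The learner knows $K,M,T\in\mathbb N$ and $C\ge0$. An adversary fixes rewards $r_t:2^{[K]}\to[-1,0]$ and costs $\boldsymbol c_t\in[0,C]^K$ for $t\in[T]$. On trial $t$ the learner plays a set $\mathcal A_t$ of at most $M$ arms, then observes $r_t(\mathcal A_t)$ and the costs of those arms.

> **Algorithm 1** (MSE3 with learning rate $\eta>0$). Let $\boldsymbol p_1$ be uniform on $[K]$. For $t=1,\dots,T$:
>
> 1. Draw $a_{t,1},\dots,a_{t,M}$ independently from $\boldsymbol p_t$ and play $\mathcal A_t:=\{a_{t,1},\dots,a_{t,M}\}$.
> 2. For $i\in[K]$, set $\displaystyle g_{t,i}:=\frac{r_t(\mathcal A_t)-c_{t,i}}{p_{t,i}}\sum_{j\in[M]}[\![a_{t,j}=i]\!]$.
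> 3. For $i\in[K]$, set $p_{t+1,i}:=p_{t,i}e^{\eta g_{t,i}}\big/\sum_lp_{t,l}e^{\eta g_{t,l}}$.

Write $\hat r_t(\mathcal Q):=r_t(\mathcal Q)-r_t(\emptyset)$ and $\gamma_t(\mathcal Q):=\sum_{i\in\mathcal Q}c_{t,i}$. The learner's profit is $\psi_t:=\hat r_t(\mathcal A_t)-\gamma_t(\mathcal A_t)$. For nonempty $\mathcal S\subseteq[K]$, put $\alpha:=1-1/|\mathcal S|$ and

$$
\operatorname{Reg}(\mathcal S):=(1-\alpha^M)\sum_{t\in[T]}\hat r_t(\mathcal S)-\frac M{|\mathcal S|}\sum_{t\in[T]}\gamma_t(\mathcal S)-\sum_{t\in[T]}\mathbb E[\psi_t].
$$

Finally, let

$$
W:=(1+C)^2M(K+M-1),\qquad R:=\sqrt{2WT\ln K}.
$$

If $K=1$, then $\mathcal A_t=\mathcal S$ on every trial and $\operatorname{Reg}(\mathcal S)\le0=R$. We therefore assume $K\ge2$.

**Theorem 4.1.** *Let every $r_t$ be pseudo-concave and pseudo-submodular. For every $\eta>0$ and every nonempty $\mathcal S\subseteq[K]$, Algorithm 1 satisfies*

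$$
\operatorname{Reg}(\mathcal S)\le\frac{\ln(K/|\mathcal S|)}\eta+\frac{\eta WT}2.
$$

*In particular, with $\eta=2\ln(K)/R$,*

$$
\sum_{t\in[T]}\mathbb E[\psi_t]\ge(1-\alpha^M)\sum_{t\in[T]}\hat r_t(\mathcal S)-\frac M{|\mathcal S|}\sum_{t\in[T]}\gamma_t(\mathcal S)-R.
$$

*Proof.* Section 5 states the three steps, and Appendix A proves and combines them. ∎

The last display is the inequality of Theorem 4.2 of Pasteris et al., with the same hypotheses and the same $R$. Their pseudocode, however, prints the rate $\eta=\ln(K)/R$. At that rate, Theorem 4.1 gives $\operatorname{Reg}(\mathcal S)\le\frac54R$, and $\operatorname{Reg}(\mathcal S)\le R$ when $|\mathcal S|\ge K^{1/4}$. The final display of their own proof evaluates to $(1+\ln K)R$. The next result shows that no analysis can give exactly $R$ in general at the printed rate.

**Theorem 4.2.** *Let $K=2$, $M=1$, $C=0$ and $\eta=\ln(K)/R$. For all sufficiently large $T$, there are pseudo-concave and pseudo-submodular rewards for which $\operatorname{Reg}(\{1\})>R$.*

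Appendix B gives the proof, which is independent of that of Theorem 4.1.

## 5 ANALYSIS

Fix a nonempty $\mathcal S\subseteq[K]$, and let $\boldsymbol u\in\Delta_K$ be uniform on it. We pass from the learner's distribution to $\boldsymbol u$ one draw at a time.

**Definition 5.1.** Given a set function $r$, a vector $\boldsymbol p\in\Delta_K$ and $k\in\{0,\dots,M\}$, let $f_k$ be the expected value of $r$ on the set formed by $M$ independent draws, $k$ from $\boldsymbol u$ and $M-k$ from $\boldsymbol p$.

A second difference of this sequence is an average of the quadratic forms in Definition 2.1. Hence no replacement gains more than the first one does.

**Lemma 5.2.** *If $r$ is pseudo-concave, then $f_M-f_0\le M(f_1-f_0)$.*

*Proof.* See Appendix A.1. ∎

Once all the draws are replaced, each element of $\mathcal S$ is present with probability $1-\alpha^M$. Pseudo-submodularity turns this into the same fraction of the reward.

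**Lemma 5.3.** *If $r$ is pseudo-submodular, then $f_M-r(\emptyset)\ge(1-\alpha^M)(r(\mathcal S)-r(\emptyset))$.*

*Proof.* See Appendix A.2. ∎

The algorithm enters through importance weighting. Multiplying by $u_a/p_{t,a}$ turns a draw $a$ from $\boldsymbol p_t$ into a draw from $\boldsymbol u$. So, in the absence of costs, $(\boldsymbol u-\boldsymbol p_t)\cdot\boldsymbol g_t$ has conditional mean $M(f_1-f_0)$. This is the quantity that exponential weights controls.

**Lemma 5.4.** *On every run of Algorithm 1,*

$$
\sum_{t\in[T]}(\boldsymbol u-\boldsymbol p_t)\cdot\boldsymbol g_t\le\frac{\ln(K/|\mathcal S|)}\eta+\frac\eta2\sum_{t\in[T]}\sum_{i\in[K]}p_{t,i}g_{t,i}^2.
$$

*Proof.* See Appendix A.3. ∎

Theorem 4.1 follows by taking expectations in this inequality. Appendix A.4 does so with the costs included.

## 6 FUTURE WORK

Apart from its range, the reward enters the proof only through the inequality $f_0+M(f_1-f_0)-r(\emptyset)\ge(1-\alpha^M)(r(\mathcal S)-r(\emptyset))$. The guarantee for MSE3 therefore holds for all rewards that satisfy it for every $\boldsymbol p$. Which submodular functions do so without being pseudo-concave? Is there a similar replacement argument for a learner that samples $M$ distinct arms?

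## A ANALYSIS PROOFS (PROOF OF THEOREM 4.1)

### A.1 Lemma 5.2

For $M=1$ the two sides are equal. Otherwise take $0\le k\le M-2$. Let $\mathcal B$ be the set formed by $M-2$ independent draws, $k$ from $\boldsymbol u$ and the rest from $\boldsymbol p$, and put $\boldsymbol U:=\boldsymbol U^{r,\mathcal B}$. Averaging over the two remaining draws gives

$$
f_{k+2}-2f_{k+1}+f_k=\mathbb E\big[\boldsymbol u^\top\boldsymbol U\boldsymbol u-2\boldsymbol u^\top\boldsymbol U\boldsymbol p+\boldsymbol p^\top\boldsymbol U\boldsymbol p\big]=\mathbb E\big[(\boldsymbol u-\boldsymbol p)^\top\boldsymbol U(\boldsymbol u-\boldsymbol p)\big]\le0,
$$

since the entries of $\boldsymbol u-\boldsymbol p$ sum to zero. So each of the $M$ increments of $f_0,\dots,f_M$ is at most $f_1-f_0$. Summing them proves the lemma. ∎

### A.2 Lemma 5.3

Let $n:=|\mathcal S|$ and $\mathcal S_n:=\mathcal S$. For $k=n,\dots,1$, let $i_k$ be the element that Definition 2.2 provides for $\mathcal S_k$, and put $\mathcal S_{k-1}:=\mathcal S_k\setminus\{i_k\}$. Every $\mathcal Z\subseteq\mathcal S$ satisfies

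$$
r(\mathcal Z\cap\mathcal S_k)-r(\mathcal Z\cap\mathcal S_{k-1})\ge[\![i_k\in\mathcal Z]\!]\,\big(r(\mathcal S_k)-r(\mathcal S_{k-1})\big).
$$

Indeed, both sides vanish if $i_k\notin\mathcal Z$, and otherwise this is Definition 2.2 with $\mathcal Q=\mathcal Z\cap\mathcal S_{k-1}$.

Now let $\mathcal Z$ be formed by $M$ independent draws from $\boldsymbol u$, so that $\mathbb E[r(\mathcal Z)]=f_M$ and $\mathbb P[i_k\in\mathcal Z]=1-\alpha^M$. Taking expectations and summing over $k$ proves the lemma. ∎

### A.3 Lemma 5.4

Every $g_{t,i}$ is nonpositive. Using $\ln y\le y-1$, and $e^x\le1+x+x^2/2$ for $x\le0$, we get

$$
\ln\frac{p_{t+1,i}}{p_{t,i}}=\eta g_{t,i}-\ln\sum_lp_{t,l}e^{\eta g_{t,l}}\ge\eta\,(g_{t,i}-\boldsymbol p_t\cdot\boldsymbol g_t)-\frac{\eta^2}2\sum_lp_{t,l}g_{t,l}^2.
$$

Sum over $t$ and average over $i\in\mathcal S$. The left side becomes $\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\ln(Kp_{T+1,i})$, which is at most $\ln(K/|\mathcal S|)$ by Jensen's inequality. Dividing by $\eta$ proves the lemma. ∎

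### A.4 Theorem 4.1

Fix a trial $t$, write $\mathbb E_t$ for expectation given the earlier trials, and drop the index $t$ elsewhere. Define $f_k$ from this trial's $r$ and $\boldsymbol p$. All entries of $\boldsymbol p$ are positive, and for $\boldsymbol q\in\{\boldsymbol u,\boldsymbol p\}$ we have

$$
\boldsymbol q\cdot\boldsymbol g=\sum_{j\in[M]}\frac{q_{a_j}}{p_{a_j}}\big(r(\mathcal A)-c_{a_j}\big).
$$

Under the expectation, the factor $q_{a_j}/p_{a_j}$ changes the law of the $j$-th draw to $\boldsymbol q$ and leaves the other draws alone. Therefore

$$
\mathbb E_t[\boldsymbol u\cdot\boldsymbol g]=M(f_1-\boldsymbol u\cdot\boldsymbol c),\qquad\mathbb E_t[\boldsymbol p\cdot\boldsymbol g]=M(f_0-\boldsymbol p\cdot\boldsymbol c).
$$

Costs are nonnegative, so $\gamma(\mathcal A)\le\sum_jc_{a_j}$ and $\mathbb E_t[\psi]\ge f_0-r(\emptyset)-M\boldsymbol p\cdot\boldsymbol c$. Combining these three relations and applying Lemmas 5.2 and 5.3,

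$$
\begin{aligned}
\mathbb E_t\big[\psi+(\boldsymbol u-\boldsymbol p)\cdot\boldsymbol g\big]&\ge f_0+M(f_1-f_0)-r(\emptyset)-M\boldsymbol u\cdot\boldsymbol c\\
&\ge(1-\alpha^M)\,\hat r(\mathcal S)-\frac M{|\mathcal S|}\gamma(\mathcal S).
\end{aligned}\tag{1}
$$

Next, $|r(\mathcal A)-c_i|\le1+C$ gives

$$
\mathbb E_t\Big[\sum_ip_ig_i^2\Big]\le(1+C)^2\sum_{j,j'\in[M]}\mathbb E_t\bigg[\frac{[\![a_j=a_{j'}]\!]}{p_{a_j}}\bigg]=W,\tag{2}
$$

because each of the $M$ terms with $j=j'$ equals $K$, and each of the other $M(M-1)$ terms equals $1$.

Summing (1) over the trials, and then using Lemma 5.4 and (2), we obtain

$$
\operatorname{Reg}(\mathcal S)\le\mathbb E\sum_{t\in[T]}(\boldsymbol u-\boldsymbol p_t)\cdot\boldsymbol g_t\le\frac{\ln(K/|\mathcal S|)}\eta+\frac{\eta WT}2.
$$

For $\eta=2\ln(K)/R$, each of the last two terms is at most $R/2$. ∎

## B PROOF OF THEOREM 4.2

**The instance.** On every trial use $r(\mathcal Q):=[\![1\in\mathcal Q]\!]-1$. Each arm has a constant marginal gain, so $r$ is pseudo-submodular. Each $\boldsymbol U^{r,\mathcal B}$ is either zero or $\operatorname{diag}(0,-1)$, so $r$ is pseudo-concave.

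Let $N$ be the number of trials on which arm 2 is drawn. Then $\operatorname{Reg}(\{1\})=\mathbb E[N]$. Since $R^2=4T\ln2$, we have $\eta R=\ln2$ and $R/T=4\eta$.

**The updates.** The vector $\boldsymbol p_t$ changes only when arm 2 is drawn. Let $q_n$ be the probability of arm 2 after $n$ such draws. This is a deterministic decreasing sequence with $q_0=1/2$. Put

$$
\delta_n:=\eta+\ln\big(1-q_n+q_ne^{-\eta/q_n}\big).
$$

The update from $q_n$ to $q_{n+1}$ multiplies $1-q_n$ by $e^{\eta-\delta_n}$, and multiplies $(1-q_n)/q_n$ by $e^{\eta/q_n}$. Hence, for every $m\ge0$,

$$
\sum_{n<m}\delta_n=\eta m-\ln2-\ln(1-q_m),\qquad\sum_{n<m}\frac\eta{q_n}=\ln\frac{1-q_m}{q_m}.\tag{3}
$$

We have $e^{\delta_n}=\mathbb E[e^Y]$, where $Y$ equals $\eta-\eta/q_n$ with probability $q_n$ and equals $\eta$ otherwise. This variable has mean zero and variance $\eta^2(1-q_n)/q_n\ge\eta^2/(2q_n)$. By Jensen's inequality, $\delta_n\ge0$.

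If $q_n\ge\eta$, then $Y\ge-1$. Since $e^y\ge1+y+y^2/3$ for $y\ge-1$, and $\ln(1+x)\ge x/2$ on $[0,1]$, it follows that

$$
\delta_n\ge\ln\Big(1+\frac{\eta^2}{6q_n}\Big)\ge\frac{\eta^2}{12q_n}\qquad\text{whenever }q_n\ge\eta.\tag{4}
$$

**The contradiction.** Suppose that $\mathbb E[N]\le R$. Since $\mathbb E[N]=\sum_t\mathbb E[p_{t,2}]\ge T\,\mathbb E[q_N]$, we get $\mathbb E[q_N]\le4\eta$. The first identity in (3), together with $-\ln(1-q)\le2q$ on $[0,1/2]$, then gives

$$
\mathbb E\sum_{n<N}\delta_n\le\eta R-\ln2+8\eta=8\eta.
$$

By Markov's inequality, $q_N\le8\eta$ with probability at least $1/2$. So there is a least index $m$ with $q_m\le8\eta$, and $\mathbb P[N\ge m]\ge1/2$. By (4) and the second identity in (3),

$$
8\eta\ge\frac12\sum_{n<m}\delta_n\ge\frac\eta{24}\ln\frac{1-q_m}{q_m}\ge\frac\eta{24}\ln\frac1{16\eta}.
$$

This fails for all sufficiently large $T$, because $\eta\to0$ as $T\to\infty$. Hence $\mathbb E[N]>R$ for all such $T$. ∎
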